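# Deep Learning in Generic Stochastic Games: Any Path, but Only Index +1 Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which equilibria independent actor-critic algorithms can learn when their policies are deep neural networks. The games are smooth discounted stochastic games with interval actions, any number of players and $k\ge3$ states. Each actor is a smooth network with at least three hidden layers of at least $2k+1$ units. It takes noisy gradient steps, uses replay frequencies drawn at random at the start, and has a critic whose error vanishes fast enough. We prove two results for almost every game. First, consider an interior equilibrium that satisfies strict second-order conditions. The weights converge to an implementation of it with positive probability if and only if its fixed point index is $+1$. Second, take any continuous path of interior policies that ends at such an equilibrium. If the last hidden layer is wide enough and the steps are small, learning follows that path to any accuracy, with probability close to one, from an open set of initial weights and replay frequencies. In a repeated Cournot duopoly, deep actors learn a collusive equilibrium that tabular actors cannot learn at any state-specific learning rates.

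**JEL classification.** C73, D43, D83.
**Keywords.** Deep Reinforcement Learning, Fixed Point Index, Stochastic Approximation, Collusion, Learning in Games.

## 1. Introduction

Which strategies can competing reinforcement learning (RL) algorithms end up playing? Possnig (*Deep Learning to Collude*) answers with a stability test. Stable equilibria of a differential equation in policy space are learned with positive probability, and linearly unstable ones are not. One could then assess a market's exposure to algorithmic collusion by computing eigenvalues.

In that theory the critic may be a neural network, but the actor is a table with one entry per state. Deep RL trains the weights of a policy network instead. Many weight vectors implement the same policy, and they respond differently to the same feedback. We show that this changes both where learning can end and how it can get there. The first two results below concern almost every game with at least three states, under the assumptions of Section 2.

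1. **Limits.** For one fixed randomized algorithm, an interior equilibrium satisfying strict second-order conditions is learned with positive probability exactly when its index is $+1$ (Theorem 1). The eigenvalue test is replaced by the sign of a single determinant.
2. **Paths.** With a wide enough last layer and small steps, every interior path of policies to such an equilibrium is approximately a learning path from suitable initial conditions (Theorem 2). The path may start at competitive play and may run against the best response dynamics.
3. **Collusion.** We give a repeated Cournot duopoly in which deep actors learn a cartel that is unstable for all tabular actors (Section 4).

These results identify what can happen. They do not say that a given outcome is likely under standard initialization.

### Relation to the Literature

Mazumdar, Ratliff, and Sastry (2020) and Possnig (2026) also characterize limits by stability in a given policy space. With finite actions, Askenazi-Golan et al. (2024) study which repeated game payoffs are learnable, and Wang and Wu (2026) characterize selection under hypothesis testing.

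That index $-1$ obstructs stability is classical (Demichelis and Ritzberger 2003). Govindan, Laraki, and Pahl (2023) discuss the converse and Hofbauer's related conjecture for finite games, and Du (2026) studies it for myopic adjustment dynamics. We do not address finite games. Toonsi and Shamma (2023) stabilize mixed equilibria locally with higher-order dynamics designed for the game. So and Ma (2025) and Mahesh et al. (2026) study how positive definite preconditioners affect local stability. Here the algorithm in Theorem 1 is not tuned to the game, and Theorem 2 is global.

Several tools are borrowed. The kernel of a network is from Jacot, Gabriel, and Hongler (2018). We use the stabilization theorem of Fisher and Fuller (1958; see also Ballantine 1970), and the Chow–Rashevskii theorem (Montgomery 2002). The idea that suitable initial weights make a network emulate another learner appears, for supervised learning, in Abbe and Sandon (2020). Our nonconvergence lemma is in the tradition of Pemantle (1990) and Brandière and Duflo (1996). We prove it directly because our rest points form a continuum.

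Section 2 defines the game and the learners, Section 3 states the results, and Section 4 gives the example. Section 5 discusses selection and Section 6 concludes. Full proofs are in Appendix A.

## 2. Modelling Deep Reinforcement Learning

### 2.1. The Game

There are $N\ge2$ players, states $S=\{1,\dots,k\}$ with $k\ge3$, and compact action intervals $A_i$. Payoffs $u^i(r,s)$ and transition probabilities $P_{ss'}(r)$ are $C^\infty$ in the action profile $r$. The discount factor is $\delta\in(0,1)$. Stationary policy profiles are points $x\in E=\prod_iA_i^k$. In a repeated game played on a public state variable, $u^i$ does not depend on $s$.

Let $V^i_x(s)$ be the discounted value of $x$, and define

$$q^i_x(r,s)=u^i(r,s)+\delta\sum_{s'}P_{ss'}(r)V^i_x(s'),\qquad F^i(x)(s)=\frac{\partial q^i_x}{\partial r_i}(x(s),s).$$

The critic estimates $F^i$. Differentiating $V_x^i=(I-\delta P)^{-1}u^i$ gives

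$$\partial_jF^i=\operatorname{diag}(\partial_{ij}q^i)+\delta\,(\partial_iP)(I-\delta P)^{-1}\operatorname{diag}(\partial_jq^i). \tag{1}$$

On the right, derivatives are in $r$, and all terms for state $s$ are evaluated at $x(s)$.

A *differential equilibrium* is an interior stationary equilibrium $x^*$ at which $H_i=-\operatorname{diag}(\partial_{ii}q^i)$ is positive definite for all $i$. There $\partial_iq^i=0$, so (1) gives

$$DF(x^*)=-HM,\qquad H=\operatorname{diag}(H_1,\dots,H_N),\qquad M_{ii}=I.$$

If the best reply map $\bar B$ is single valued, the implicit function theorem gives $M=I-D\bar B(x^*)$. We call $x^*$ *regular* if $\det M\neq0$. Its *index* is then $\operatorname{sign}\det M$. A matrix is *stable* if all its eigenvalues have negative real part.

### 2.2. A Class of Deep Learners

An *actor* is a smooth map $\pi^i$ from weights $\theta^i$ to interior policies. Write $\pi$ for the stacked map, and $K(\theta)=D\pi(\theta)D\pi(\theta)^\top$ for its block diagonal *kernel*.

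**Definition 1.** A *deep actor* is a network

$$h^0(s)=\phi(s),\qquad h^l(s)=\sigma\big(A^lh^{l-1}(s)+b^l\big),\qquad \pi^i(\theta^i)(s)=\kappa\big(v\cdot h^L(s)+b\big)$$

with $L\ge3$ hidden layers, each of at least $2k+1$ units. The input encoding $\phi$ is injective. The activation $\sigma$ is $C^\infty$, is not a polynomial, and satisfies $\sigma(0)=0\ne\sigma'(0)$, as tanh and GELU do. The output map $\kappa:\mathbb R\to\operatorname{int}A_i$ is a smooth bijection with $\kappa'>0$. All weights and biases are trained.

A *tabular actor* is $\pi^i(\theta^i)(s)=\kappa(\theta^i(s))$. Its kernel is diagonal.

**Definition 2.** Player $i$ replays the states with fixed positive frequencies, which sum to one and form a diagonal matrix $W_i$. With $x_n=\pi(\theta_n)$, it updates

$$\theta^i_{n+1}=\theta^i_n+\alpha_n\Big[D\pi^i(\theta^i_n)^\top W_i\big(F^i(x_n)+e^i_{n+1}\big)+\xi^i_{n+1}\Big]. \tag{2}$$

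Let $\mathcal F_n$ be the history up to $n$, including $W=\operatorname{diag}(W_1,\dots,W_N)$. We assume:

1. $\alpha_n=c(n+1)^{-\nu}$, with $c>0$ and $\nu\in(\frac12,1]$.
2. The exploration noise $\xi_{n+1}$ is $N(0,\varsigma^2I)$ with $\varsigma>0$, independent of $\mathcal F_n$ and $e_{n+1}$.
3. The critic error satisfies $\mathbb E[|e_{n+1}|^2\mid\mathcal F_n]\le\eta_n\alpha_n$, for constants $\eta_n\le1$ tending to zero.

We say that $x^*$ *is learned* if $\theta_n$ converges to a point of $\pi^{-1}(x^*)$.

This is the actor step of deep deterministic policy gradient (Lillicrap et al. 2016), with noise in parameter space. Item 3 imposes a rate, which Possnig does not. It describes a consistent critic refitted on sufficiently long batches. The mean field of (2) is

$$\dot\theta=h(\theta):=D\pi(\theta)^\top WF(\pi(\theta)),\qquad\text{so that}\qquad \dot x=K(\theta)WF(x). \tag{3}$$

### 2.3. Two Nondegeneracy Conditions

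The first condition asks that finitely many determinants formed from $M$ be nonzero. Order the coordinates $(i,s)$ lexicographically, and then swap $(i-1,k)$ with $(i,1)$ for each $i\ge3$. Let $m_p$ be the leading principal minor of $M$ that ends at coordinate $p$. Let $m_p[p'\leftarrow p'']$ be the same minor after row $p'$ of $M$ is overwritten by row $p''$.

A coordinate $p=(i,1)$ with $i\ge3$ is *paired* with its successor $p^+=(i-1,k)$. Every other coordinate $(i,s)$ with $i\ge2$ and $s<k$ is *single*.

**Definition 3.** A differential equilibrium is *coupled* if $m_p[p\leftarrow(i,k)]\neq0$ for each single $p=(i,s)$, and if, for each paired $p=(i,1)$,

$$\det\begin{pmatrix}m_p[p\leftarrow(i,k)]&m_p[p\leftarrow(i,2)]\\ m_{p^+}[p\leftarrow(i,k)]&m_{p^+}[p\leftarrow(i,2)]\end{pmatrix}\neq0 .$$

The second condition says that the game is far from having a potential. Put $f^i=W_iF^i$. Call $x\in\operatorname{int}E$ *good* if all $f^i(x)$ are nonzero and, for each $j\ge2$, the two bilinear forms

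$$X^\top(\partial_jf^1)Y,\qquad Y^\top(\partial_1f^j)X\qquad\text{on }\{X\perp f^1\}\times\{Y\perp f^j\} \tag{4}$$

are linearly independent. The good points form an open set.

**Definition 4.** The game is *non-integrable* if, for a dense set of $W$, the points that are not good lie in countably many submanifolds of codimension at least two.

To define "almost every game", start from any $(u,P)$. Add polynomials in $r$ of degree at most two to each $u^i(\cdot,s)$ and each $P_{ss'}$, keeping the transition probabilities positive and summing to one. A property holds for *almost every game* if, whatever the starting game, it fails only for a Lebesgue null set of coefficients.

## 3. Limiting Behavior

**Proposition 1.** *Fix the actors. Almost every game is non-integrable, and each of its differential equilibria is regular, coupled, and a regular value of $\pi$.*

**Theorem 1.** *Let each player have a deep actor, let $W$ be drawn from a distribution with full support, and let $\theta_0$ be arbitrary. Let $x^*$ be a regular differential equilibrium.*

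*(i) If $x^*$ is coupled and has index $+1$, it is learned with positive probability.*

*(ii) If $x^*$ is a regular value of $\pi$ and has index $-1$, it is learned with probability zero. This holds for all actors and all $W$.*

*Hence, in almost every game, a differential equilibrium is learned with positive probability if and only if its index is $+1$.*

**Proof Sketch of Theorem 1.** Among the weights that implement $x^*$, a deep network approximates every positive definite kernel up to scale. Products $K_iW_i$ then approximate, up to scale, every upper triangular matrix with positive diagonal. This allows row operations within each player's block of $M$. By interleaving the players, we use these operations to make all leading principal minors positive except the last. The last one is $\det M$, whose sign no actor can change.

Write $t_n=\sum_{m<n}\alpha_m$.

**Theorem 2.** *Let the game be non-integrable and let $x^*$ be a coupled differential equilibrium of index $+1$. Let $\Gamma:[0,1]\to\operatorname{int}E$ be any continuous path with $\Gamma(1)=x^*$, and let $\varepsilon>0$.*

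*If the deep actors' last hidden layers are wide enough, there are a nonempty open set of initial conditions $(\theta_0,W)$, a continuous nondecreasing surjection $\rho:[0,\infty)\to[0,1]$, and $\bar c>0$ with the following property. From each of these initial conditions, and for every $c\le\bar c$,*

$$\mathbb P\Big[x^*\text{ is learned, and }\ |x_n-\Gamma(\rho(t_n))|<\varepsilon\ \text{ for all }n\Big]\ge1-\varepsilon .$$

*In almost every game, this applies to every differential equilibrium of index $+1$.*

**Proof Sketch of Theorem 2.** Equation (3) forces each policy to move at an acute angle to $f^i$. The players can therefore move almost along the hyperplanes orthogonal to the $f^i$. When one player moves, the others' hyperplanes turn, and small joint loops produce a net displacement in any direction. We build an abstract actor whose training performs these loops and then stabilizes $x^*$. Finally, we show that a deep network can emulate this actor.

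## 4. Example: A Cartel That Only the Networks Learn

Two firms choose $r_i\in[2.8,4.2]$ and earn $r_i(12-Q)$, where $Q=r_1+r_2$. The Cournot output is $4$ per firm, with profit $16$. The monopoly share is $3$, with profit $18$. Let $\delta=50/51$.

The states are payoff irrelevant, in the style of Green and Porter (1984). State 1 is a price war, from which play moves to each of states 2 and 3 with probability $0.015$. From state 2 or 3, a war starts with probability $0.15+0.3(Q-6)$. If no war starts, the state stays the same with probability $(1+e^{-2(Q-6)})^{-1}$ and otherwise switches between 2 and 3.

**Proposition 2.** *The policy $x^{*i}=(4,3,3)$ is an equilibrium with payoffs above the Cournot level in every state. Deep actors as in Theorem 1 learn it with positive probability. Tabular actors learn it with probability zero, for every $W$ and every choice of state-specific learning rates.*

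*Proof.* States 2 and 3 have the same value. Its excess $\Delta$ over the war value satisfies $\delta\Delta=2/(0.02+0.15+0.03)=10$. Each $q^i$ is quadratic in $r_i$ with second derivative $-2$. The first-order conditions are $12-8-4=0$ in the war and $12-6-3-0.3\cdot10=0$ otherwise. So $x^*$ is a differential equilibrium. Stage profits are at least $16$, and equal $18$ in recurrent states.

We have $\partial_jq^i=(-4,-6,-6)$ for $j\ne i$, and (1) gives

$$M=\begin{pmatrix}I&-B\\-B&I\end{pmatrix},\qquad B=\begin{pmatrix}-1/2&0&0\\-3&1/2&7/2\\-3&7/2&1/2\end{pmatrix}.$$

The eigenvalues of $B$ are $-\frac12$, $4$ and $-3$, so $\det M=\det(I-B^2)=90$. The two minors in Definition 3 are $21/2$ and $-21/8$. Theorem 1(i) applies.

The rows of $M$ for state 1 vanish in the columns for states 2 and 3. The remaining $4\times4$ principal block is symmetric, with eigenvalues $5,4,-2,-3$. By Sylvester's law of inertia, multiplying $M$ by a positive diagonal matrix leaves two negative eigenvalues. State-specific learning rates only change this diagonal matrix, so Lemma 2 below applies to every tabular actor. ∎

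In particular, $x^*$ is linearly unstable for the state-dependent best response dynamics, whose Jacobian is $-M$.

## 5. Equilibrium Selection

**Corollary 1.** *Take the learners of Theorem 1. Suppose best replies are unique and all equilibria are differential and regular. Let $m$ be the number of equilibria.*

*(a) In almost every such game, exactly $(m+1)/2$ equilibria are learned with positive probability. In particular, at least one is.*

*(b) Suppose the game is repeated, the stage game has a unique pure Nash equilibrium, and all state-dependent equilibria are coupled. If a state-dependent equilibrium exists, then one is learned with positive probability.*

*Proof.* The map $\bar B:E\to E$ is continuous, so the indices of its fixed points sum to one. Thus $m$ is odd and $(m+1)/2$ equilibria have index $+1$, which gives (a). In (b), a constant profile has constant values. It is therefore an equilibrium exactly when it repeats the stage equilibrium. If there is another equilibrium, then $m\ge3$ and two equilibria have index $+1$. At least one of them is state dependent. ∎

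### 5.1. Discussion

The index of an equilibrium is constant along any branch of regular equilibria. So, outside the nongeneric cases, a change in demand or costs that moves a pair of eigenvalues across the imaginary axis away from zero does not affect whether deep actors can learn it.

Theorem 2 limits what can be inferred from observed policies. The path $\Gamma$ can start at competitive play, reproduce any continuous interior record of past policies, and then proceed to any equilibrium of index $+1$. Without information on the weights, an approximate record of this kind excludes none of these equilibria.

The results have several limits.

- Our initial weights depend on the game and are far from balanced. We give no lower bound on the probability in Theorem 1(i).
- The replay frequencies matter. We do not claim the same results for each fixed $W$.
- Training need not converge, and we say nothing about runs in which policies converge while weights do not.
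- Genericity allows small state-dependent payoff perturbations. For an exactly repeated game, Definitions 3 and 4 must be checked, as we did for Definition 3 in Section 4.

## 6. Conclusion

For tabular actors, the differential equation in policy space governs both the path of learning and its limit. For the deep actors studied here, in almost every game, only one restriction on convergence to differential equilibria survives: the limit must have index $+1$. Sharper predictions about collusion require assumptions on how the algorithms are initialized and how they replay their data.

## References

Abbe, E. and C. Sandon (2020). "On the universality of deep learning". *NeurIPS* 33.

Askenazi-Golan, G., D. Mergoni Cecchelli, E. Plumb, and C. Possnig (2024). "The bounds of algorithmic collusion: Q-learning, gradient learning, and the folk theorem". arXiv:2411.12725.

Ballantine, C. S. (1970). "Stabilization by a diagonal matrix". *Proc. Amer. Math. Soc.* 25.

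Brandière, O. and M. Duflo (1996). "Les algorithmes stochastiques contournent-ils les pièges?" *Ann. Inst. H. Poincaré Probab. Statist.* 32.

Demichelis, S. and K. Ritzberger (2003). "From evolutionary to strategic stability". *J. Econ. Theory* 113.

Du, S. (2026). "A note on learnable Nash equilibrium". arXiv:2606.22701.

Fisher, M. E. and A. T. Fuller (1958). "On the stabilization of matrices and the convergence of linear iterative processes". *Proc. Cambridge Philos. Soc.* 54.

Govindan, S., R. Laraki, and L. Pahl (2023). "On sustainable equilibria". *J. Econ. Theory*; arXiv:2005.14094.

Green, E. and R. Porter (1984). "Noncooperative collusion under imperfect price information". *Econometrica* 52.

Jacot, A., F. Gabriel, and C. Hongler (2018). "Neural tangent kernel". *NeurIPS* 31.

Lillicrap, T. et al. (2016). "Continuous control with deep reinforcement learning". *ICLR*.

Mahesh, K., R. Zhang, M. R. Benjamin, and G. Zardini (2026). "Metric-based equilibrium selection in noncooperative differentiable games". arXiv:2610.07307.

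Mazumdar, E., L. Ratliff, and S. Sastry (2020). "On gradient-based learning in continuous games". *SIAM J. Math. Data Sci.* 2.

Montgomery, R. (2002). *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. AMS.

Pemantle, R. (1990). "Nonconvergence to unstable points in urn models and stochastic approximations". *Ann. Probab.* 18.

Pinkus, A. (1999). "Approximation theory of the MLP model in neural networks". *Acta Numerica* 8.

Possnig, C. "Deep learning to collude". Working paper, University of British Columbia.

Possnig, C. (2026). "Monitoring, market primitives, and the stability of algorithmic collusion". University of Waterloo Working Paper 26005.

So, G. and Y.-A. Ma (2025). "Learnable mixed Nash equilibria are collectively rational". arXiv:2510.14907.

Toonsi, S. and J. Shamma (2023). "Higher-order uncoupled dynamics do not lead to Nash equilibrium — except when they do". arXiv:2304.04282.

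Wang, H. and M. Wu (2026). "How learning selects equilibria and when it leads to collusion". arXiv:2610.36306.

## Appendix A. Proofs

Throughout, $x^*$ is a differential equilibrium, and $C$ denotes constants that may change from line to line.

### A.1. Stochastic Approximation near a Continuum of Rest Points

**Lemma 1.** *Suppose $\pi(\theta^\circ)=x^*$ and $K(\theta^\circ)W^\circ DF(x^*)$ is stable. For each $\varepsilon>0$ there are a neighborhood $\mathcal U$ of $(\theta^\circ,W^\circ)$ and $\beta>0$ with the following property. If $\sum_{n\ge n_0}\alpha_n^2\le\beta$ and $(\theta_{n_0},W)\in\mathcal U$, then, with conditional probability at least $1-\varepsilon$, the weights stay within $\varepsilon$ of $\theta^\circ$ from $n_0$ on and $x^*$ is learned.*

*Proof.* Put $y=\pi(\theta)-x^*$. By Lyapunov's theorem and (3), there is a positive definite quadratic form $\Lambda$ in $y$ such that

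$$\nabla_\theta\Lambda\cdot h\le-|y|^2 \tag{5}$$

on a ball $B_{2r}$ around $\theta^\circ$, for all $W$ near $W^\circ$. Take $r<\varepsilon$ so small that $K$ is invertible on the closed ball, and set $z(\theta)=\theta-D\pi^\top K^{-1}y$. On $B_{2r}$ we have

$$|\theta-z|\le C|y|,\qquad \|Dz\,D\pi^\top\|\le C|y|.$$

The second bound holds because $Dz=I-D\pi^\top K^{-1}D\pi+O(|y|)$. Extend $\Lambda\ge0$ and $z$ beyond $B_{2r}$ with bounded first and second derivatives.

Let $T$ be the first exit time from $B_r$ after $n_0$, and put $b=|\theta_{n_0}-\theta^\circ|^2+\sum_{n\ge n_0}\alpha_n^2$. Taylor's formula and Definition 2 give, for $n_0\le n<T$,

$$\mathbb E[\Lambda_{n+1}\mid\mathcal F_n]\le\Lambda_n-\tfrac12\alpha_n|y_n|^2+C\alpha_n^2 .$$

So $\Lambda_{n\wedge T}$ converges almost surely, its supremum tends to zero in probability as $b\to0$, and $\mathbb E\sum_{n_0\le n<T}\alpha_n|y_n|^2\le Cb$. For the same $n$,

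$$z_{n+1}-z_n=\alpha_nDz(\theta_n)\xi_{n+1}+R_n,\qquad \mathbb E[|R_n|\mid\mathcal F_n]\le C(\alpha_n|y_n|^2+\alpha_n^2).$$

Hence $z_{n\wedge T}$ converges, and its maximal displacement tends to zero in probability as $b\to0$. So does the largest step $|\theta_{n+1}-\theta_n|$ with $n<T$, since the squared steps have total expectation at most $Cb$.

Take $b$ small. With probability at least $1-\varepsilon$, these three quantities are so small that $T<\infty$ would imply $\theta_T\in B_{2r}$ and

$$|\theta_T-\theta^\circ|\le|\theta_T-z_T|+|z_T-z_{n_0}|+|z_{n_0}-\theta^\circ|<r,$$

a contradiction. On $\{T=\infty\}$, convergence of $\Lambda_n$ and finiteness of $\sum\alpha_n|y_n|^2$ force $y_n\to0$. Then $\theta_n$ converges because $z_n$ does. ∎

**Lemma 2.** *Fix $W$. If $K(\theta)WDF(x^*)$ has an eigenvalue with positive real part at every $\theta\in\pi^{-1}(x^*)$, then $x^*$ is learned with probability zero. The same holds if the coordinates of $\xi$ have different positive variances.*

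*Proof.* Fix $\theta^\circ\in\pi^{-1}(x^*)$. It suffices to find a ball $U$ around $\theta^\circ$ such that the increasing events $\mathcal S_n=\{\theta_m\in U\text{ for all }m\ge n\}$ have probability tending to zero. Countably many such balls cover $\pi^{-1}(x^*)$.

*Step 1: an expanding functional.* The matrix $A=Dh(\theta^\circ)=D\pi^\top WDF(x^*)D\pi$ has the same nonzero eigenvalues as $KWDF(x^*)$. Split $v=v_++v_0$ according to the eigenvalues of $A$ with positive and with nonpositive real part. There are $\lambda>0$ and norms on the two subspaces such that, for small $\alpha$,

$$|(I+\alpha A)v_+|\ge(1+4\lambda\alpha)|v_+|,\qquad |(I+\alpha A)v_0|\le(1+\lambda\alpha)|v_0|.$$

Use the norm $|v|=|v_+|+|v_0|$, and put $\Psi(v)=|v_+|-|v_0|$. Choose $U$ so that $\|Dh-A\|\le\lambda$ on $U$. Whenever $\|A'-A\|\le\lambda$,

$$\Psi\big(v+\alpha(A'v+d)\big)\ge(1+2\lambda\alpha)\Psi(v)-\alpha|d|. \tag{6}$$

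*Step 2: two copies.* Let $\tau=1/(8(\|A\|+\lambda))$. For large $n$, let $n'$ be the first index with $\sum_{n\le m<n'}\alpha_m\ge\tau$. This sum is at most $2\tau$, and $n'\le Cn$. Thus $a_n^2:=\sum_{n\le m<n'}\alpha_m^2\ge\alpha_n/C$.

Fix $u=u_+\neq0$. By Gaussian regression, write

$$\xi_{m+1}=\xi^\perp_{m+1}+Z\alpha_mu/a_n\qquad(n\le m<n').$$

Here $Z$ is a centered normal variable whose positive variance does not depend on $n$. It is independent of the $\sigma$-field $\mathcal G$ generated by $\theta_n$, the $\xi^\perp$, and the later noise. Take a second copy of the process, conditionally independent given $\mathcal G$, and mark it with tildes. Then $Z$ and $\tilde Z$ are independent, and $\mathbb P(\mathcal S_n)^2\le\mathbb P(\mathcal S_n\cap\tilde{\mathcal S}_n)$.

On $\mathcal S_n\cap\tilde{\mathcal S}_n$, the difference $\Delta_m=\theta_m-\tilde\theta_m$ starts at $\Delta_n=0$ and obeys

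$$\Delta_{m+1}=\Delta_m+\alpha_m(A_m\Delta_m+d_m)+\mathbf 1_{m<n'}\,\alpha_m^2(Z-\tilde Z)u/a_n,$$

where $\|A_m-A\|\le\lambda$ and $|d_m|\le C(|e_{m+1}|+|\tilde e_{m+1}|)$.

*Step 3: the copies separate.* Put $X=a_n|Z-\tilde Z||u|$ and $Y=\sum_{n\le m<n'}\alpha_m|d_m|$. The choice of $\tau$ gives $\max_{n\le m\le n'}|\Delta_m|\le\frac43(X+Y)$, and hence $\Psi(\Delta_{n'})\ge\frac23X-\frac43Y$. Since $\Delta_m$ stays bounded and $\sum\alpha_m=\infty$, iterating (6) gives

$$\Psi(\Delta_{n'})\le\sum_{m\ge n'}\frac{\alpha_m|d_m|}{\prod_{l=n'}^m(1+2\lambda\alpha_l)}.$$

The coefficients of $|d_m|$ here sum to at most $1/(2\lambda)$. So on $\mathcal S_n\cap\tilde{\mathcal S}_n$, the quantity $a_n|Z-\tilde Z|$ is bounded by a weighted sum of critic errors whose expectation is $o(\sqrt{\alpha_n})=o(a_n)$. Since $Z-\tilde Z$ has a fixed nondegenerate normal law, $\mathbb P(\mathcal S_n\cap\tilde{\mathcal S}_n)\to0$. ∎

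### A.2. Stabilizing Kernels

**Lemma 3.** *If $x^*$ is coupled and has index $+1$, there are replay frequencies $W$ and a block diagonal positive definite $K^*$ such that $K^*WDF(x^*)$ is stable.*

*Proof.* *Step 1: row operations.* For each single $p=(i,s)$, add a multiple of the original row $(i,k)$ to row $p$ of $M$. For each paired $p=(i,1)$, add multiples of the original rows $(i,k)$ and $(i,2)$. The result is $UM$, where $U$ is block diagonal with unit upper triangular blocks.

We choose the multipliers in the order of Section 2.3. At a single $p$, the minor $m_p(UM)$ is affine in the new multiplier. At a paired $p$, the pair $(m_p(UM),m_{p^+}(UM))$ is affine in the two new multipliers. In both cases the determinant of the linear part is a polynomial in the earlier multipliers. By Definition 3, it is nonzero when they are all zero.

We maintain the following property: all remaining determinants are nonzero when the chosen multipliers are inserted and the others are set to zero. At each step the current affine map is then invertible. So a nonempty open set of choices makes the current minor or minors positive. Preserving the property excludes only a proper algebraic subset, since the choice zero preserves it.

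The minors in player 1's block equal one, and the last minor is $\det M>0$. Every other leading minor has been made positive.

*Step 2: scaling.* The Fisher–Fuller theorem states that a real matrix with positive leading principal minors can be multiplied on the left by a positive diagonal matrix so that all its eigenvalues are positive. Hence $-RM$ is stable for a block diagonal $R$ whose blocks are upper triangular with positive diagonal.

*Step 3: factorization.* Fix a block, still denoted $R$, and let $d_s=\epsilon^{-s}$. Define a symmetric matrix $K$ by $K_{st}=K_{ts}=R_{st}/d_t$ for $s\le t$. Then $K\operatorname{diag}(d)$ agrees with $R$ on and above the diagonal. Its entries below the diagonal are $R_{st}\epsilon^{t-s}$, which tend to zero with $\epsilon$. For small $\epsilon$ its leading principal minors are positive. So are those of $K$, which is therefore positive definite.

Do this for each player, with $\epsilon$ small enough to preserve stability. Take $W_i$ proportional to $\operatorname{diag}(d)H_i^{-1}$, and absorb the constant into $K_i^*$. ∎

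### A.3. Deep Networks Emulate Other Actors

Call a solution of (3) a *stable run* if it converges to some $\theta_\infty$ with $\pi(\theta_\infty)=x^*$ and $K(\theta_\infty)WDF(x^*)$ stable.

**Lemma 4.** *Take a stable run, and perturb $\pi$ slightly in $C^2$ on a neighborhood of the closure of its orbit. The solution from the same initial point is again a stable run. Its policy path is close to the original one, uniformly in time.*

*Proof.* On a small ball around $\theta_\infty$, inequality (5) and the bound $|\dot\theta|\le C|y|$ hold for all nearby actors, with $y$ computed from the perturbed actor. While a solution stays in this ball, $|y|$ decays exponentially. The distance travelled is therefore at most a constant times the value of $|y|$ on entry. Choose $T$ with the original $\theta(T)$ very close to $\theta_\infty$, and use continuous dependence on $[0,T]$. ∎

A *shallow map* with $m$ arguments and $J$ terms is an actor of the form

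$$\mathcal N(\zeta)(s)=\kappa\Big(\sum_{j=1}^Jv_j\,\sigma\big(w_j\cdot\zeta+z_j(s)\big)\Big),\qquad\zeta\in\mathbb R^m,$$

with fixed $v_j\in\mathbb R$, $w_j\in\mathbb R^m$ and $z_j\in\mathbb R^k$.

**Lemma 5.** *Suppose a profile of shallow maps with $m\le k+1$ arguments and $J$ terms has a stable run. Then any deep actors with at least $J$ units in their last hidden layers have a stable run for the same $W$. After a linear change of time, its policy path is as close as desired to the given one.*

*Proof.* For each player and each $t>0$ we construct weights $\theta^{(t)}$. Weights and biases not mentioned are zero.

*Layers $1$ to $L-2$.* Use one unit in each layer. Since $\phi$ is injective and $\sigma(0)=0\ne\sigma'(0)$, small incoming weights make the outputs $o_s$ of the last of these units distinct, with $|o_s|\le\epsilon$.

*Layer $L-1$.* The vectors $(\sigma(ao_s+b))_s$, for $a,b\in\mathbb R$, span $\mathbb R^k$. Indeed, suppose $\gamma$ is orthogonal to all of them. Differentiating $l$ times at $a=0$ gives $\sigma^{(l)}(b)\sum_s\gamma_so_s^l=0$. Since $\sigma$ is not a polynomial, $\sum_s\gamma_so_s^l=0$ for all $l$, and so $\gamma=0$. Use $k$ units to produce a basis of $\mathbb R^k$. Keep $m$ further units *dormant*, with zero incoming weights and biases.

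*Layer $L$.* Unit $j\le J$ receives the input $z_j$ from the basis units. Its weights from the dormant units are $tw_j/\sigma'(0)$, and its output weight is $v_j$.

Now consider $\tilde\pi(\vartheta)=\pi(\theta^{(t)}+\vartheta/t)$. Let $\zeta$ be the part of $\vartheta$ that perturbs the dormant biases. Let $\omega\in\mathbb R^m$ be the part that perturbs their weights on the unit with outputs $o_s$. As $t\to\infty$, $t\sigma(u/t)\to\sigma'(0)u$ with all derivatives, locally uniformly. Therefore

$$\tilde\pi(\vartheta)(s)\longrightarrow\mathcal N(\zeta+o_s\omega)(s)\qquad\text{in }C^2\text{ on compact sets.}$$

Choose $\epsilon$ small and then one large $t$ for all players. On any prescribed ball, $\tilde\pi$ is then arbitrarily close in $C^2$ to $\vartheta\mapsto\mathcal N(\zeta)$.

The latter actor has the given stable run, with all other coordinates of $\vartheta$ at zero. By Lemma 4, $\tilde\pi$ has a nearby stable run. Under $\theta=\theta^{(t)}+\vartheta/t$, the flow (3) for $\pi$ is the flow for $\tilde\pi$ sped up by $t^2$, and the kernel is multiplied by $t^2$. ∎

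### A.4. Proof of Theorem 1

(i) Take $K^*$ and $W^\circ$ from Lemma 3. For each player we construct a shallow map with $k$ arguments and $k+1$ terms such that

$$\mathcal N(0)=x^{*i},\qquad D\mathcal N(0)=(K_i^*)^{1/2}.$$

Since $\sigma'$ is not constant, we can choose $z_1,\dots,z_k$ such that the vectors $\sigma'(z_j)\in\mathbb R^k$ are independent. With $v_1=\dots=v_k=1$, the matrix $\sum_{j\le k}\sigma'(z_j)w_j^\top$ is then arbitrary, which fixes the derivative. A last term with $w_{k+1}=0$ fixes the value, because the range of $\sigma$ contains a neighborhood of zero.

The constant solution $\zeta=0$ is a stable run. By Lemma 5 the deep actors have a stable run, and its limit $\theta^\circ$ satisfies the hypothesis of Lemma 1. Take $\varepsilon=\frac12$ and $n_0$ large. The draw of $W$ has full support, and $\theta_{n_0}$ is a nondegenerate Gaussian conditional on $\mathcal F_{n_0-1}$ and $e_{n_0}$. Hence $(\theta_{n_0},W)\in\mathcal U$ with positive probability, and Lemma 1 gives the result.

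(ii) At every $\theta\in\pi^{-1}(x^*)$ the kernel is positive definite, so $\det(KWHM)<0$. Thus $KWDF(x^*)=-KWHM$ has a positive real eigenvalue. Apply Lemma 2 conditionally on $W$.

The last statement follows from Proposition 1. ∎

### A.5. Proof of Theorem 2

Stability is an open condition. By Lemma 3 we can therefore fix $K^*$, and a $W$ from the dense set in Definition 4, such that $K^*WDF(x^*)$ is stable. Write $f=WF$.

**Step 1: a path orthogonal to the critics.** On the good set, consider the distribution

$$\mathcal D=\{X: X^i\perp f^i\text{ for all }i\}.$$

The map $X\mapsto(f^i\cdot X^i)_i$ identifies the quotient by $\mathcal D$ with $\mathbb R^N$. Let $X$ and $Y$ be sections of $\mathcal D$ that move only player 1 and only player $j$, respectively. Differentiating $f^1\cdot X=0$ along $Y$, and $f^j\cdot Y=0$ along $X$, gives

$$f^1\cdot[X,Y]^1=X^\top(\partial_jf^1)Y,\qquad f^j\cdot[X,Y]^j=-Y^\top(\partial_1f^j)X.$$

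The other components of $[X,Y]$ vanish. By the independence in (4), these brackets span the coordinates $1$ and $j$ of the quotient. So $\mathcal D$ and its brackets span the whole tangent space.

The Chow–Rashevskii theorem states that, on a connected open set where this holds, any two points are joined by finitely many integral curves of sections of $\mathcal D$. By Definition 4, the good points in any ball form a connected dense open subset of it.

Let $O$ be a forward invariant open neighborhood of $x^*$ for $\dot x=K^*f(x)$. Choose it inside the basin of $x^*$ and the $\varepsilon/4$-ball around $x^*$, and so small that each $\partial_iF^i$ is invertible on it. Cover $\Gamma$ by a chain of small balls, and join good points in consecutive overlaps.

We obtain a path of good points on some interval $[0,T]$ that ends in $O$. It solves $\dot x=X_t(x)$, where $X_t$ is a section of $\mathcal D$ that is piecewise constant in $t$. It stays strictly within $\varepsilon/4$ of $\Gamma(\rho(t))$, for a continuous nondecreasing $\rho$ with $\rho(0)=0$ and $\rho=1$ on $[T,\infty)$.

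**Step 2: positive definite kernels.** For small $\eta>0$, the solution of $\dot x=X_t(x)+\eta f(x)$ also consists of good points, stays within $\varepsilon/4$ of $\Gamma(\rho(t))$, and ends in $O$. Along it, dropping the superscript $i$, define

$$K_i(t)=\eta I+\frac{Xf^\top+fX^\top}{|f|^2}+\frac{2XX^\top}{\eta|f|^2}.$$

Since $X\perp f$, we have $K_if=X+\eta f$. The inequality $2ab+2a^2/\eta\ge-\eta b^2/2$ gives $K_i\succeq\frac\eta2I$.

Set $K(t)=K^*$ for $t\ge T$. Approximate $K$ in $L^1[0,T]$ by a smooth curve of block diagonal positive definite matrices that still equals $K^*$ for $t\ge T$. By Gronwall's inequality, the solution of $\dot x=K(t)f(x)$ keeps the three properties just listed on $[0,T]$. It then converges to $x^*$ inside $O$.

We also need $f^i(x(t))\ne0$ for $t\ge T$. In $O$, the set $\{f^i=0\}$ is a submanifold of codimension $k\geq 3$. The points whose $K^*$-orbits meet it therefore form a null set. A slight change of $x(0)$ moves $x(T)$ off this set, for all $i$.

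**Step 3: an actor that produces these kernels.** Fix a player and drop the index. We have smooth curves with

$$\dot x=K(t)f(t),\qquad f(t)\neq0,\qquad x(t)\to x^*,\qquad K(t)=K^*\text{ for }t\ge T.$$

The curve $x$ is not constant on $[T,\infty)$. So there is a vector $v$ such that $\ell(t)=v^\top(K^*)^{-1}(x(t)-x^*)$ is negative somewhere on $[T,\infty)$. Note that $\ell\to0$, and that $\dot\ell=v\cdot f$ on this interval.

By Sard's theorem, choose a regular value of $\ell$ strictly between that negative value and zero. Let $T_2>T$ be the last time at which $\ell$ takes it. Then $v\cdot f(T_2)>0$, and $\ell(t)>\ell(T_2)$ for all $t>T_2$.

Interpolating between $f(t)$ and $v$, choose a smooth curve $a(t)$ with $a\cdot f>0$ on $[0,T_2]$ and $a=v$ on $[T_1,\infty)$, for some $T_1\in(T,T_2)$. Multiply $a$ and $v$ by a small positive constant so that $K-aa^\top$ is always positive definite. Put

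$$G=(K-aa^\top)^{1/2},\qquad \tau(t)=\int_0^ta\cdot f,\qquad z(t)=\int_0^tGf.$$

The clock $\tau$ has positive derivative on $[0,T_2]$, and it exceeds $\tau(T_2)$ at all later times. Define an actor on $\mathbb R^{1+k}$ by

$$\psi(\tau(t),z')=x(t)+G(t)\big(z'-z(t)\big),\qquad 0\le t\le T_2,$$

extended smoothly to slightly negative clock values.

For $t\ge T_1$, the matrix $G$ is constant and $\frac d{dt}(x-Gz)=v\dot\tau$. So $\psi$ is affine for clock values in $[\tau(T_1),\tau(T_2)]$. Extend it by the same affine formula to larger clock values.

Along the whole curve $(\tau(t),z(t))$ we then have $\psi=x(t)$ and $D\psi=[\,a\ \ G\,]$. Hence $(\dot\tau,\dot z)=D\psi^\top f$. For $t\ge T_1$ this equals $[\,v\ \ G\,]^\top(K^*)^{-1}\dot x$, so the curve converges. The kernel at its limit is $vv^\top+G^2=K^*$. Doing this for all players gives a stable run with policy path $x(t)$.

**Step 4: passing to deep networks.** For a smooth non-polynomial $\sigma$, networks with one hidden layer are dense in $C^2$ on compact sets (Pinkus 1999, Theorem 4.1). Apply this to a smooth extension of $(\zeta,s)\mapsto\kappa^{-1}(\psi(\zeta)(s))$, treating $s$ as a real variable. Each $\psi$ is then approximated in $C^2$, near its orbit, by a shallow map with $k+1$ arguments.

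By Lemmas 4 and 5, deep actors with wide enough last layers have a stable run $\theta(t)$ with

$$\sup_t|\pi(\theta(t))-\Gamma(\rho(t))|<\varepsilon/2,$$

after a linear change of time in $\rho$. Call its limit $\theta^\circ$.

**Step 5: the stochastic algorithm.** Apply Lemma 1 at $\theta^\circ$, with a tolerance below $\varepsilon/2$. Take the tolerance so small that weights within it of $\theta^\circ$ implement policies within $\varepsilon$ of $x^*$. Choose $T_3$ with $(\theta(T_3),W)$ in the interior of $\mathcal U$ and $\rho(T_3)=1$.

Stop the process if it leaves a fixed compact neighborhood of the orbit. Up to time $t_n\le T_3+1$, the accumulated exploration noise is a martingale with variance $O(c^2)$. The accumulated critic errors have expectation $O(\sqrt c)$. Apply Doob's and Gronwall's inequalities. If $c$ is small and the initial condition is close to $(\theta(0),W)$, then with probability at least $1-\varepsilon/2$ the process tracks $\theta(t_n)$ closely up to time $T_3$ and is then in $\mathcal U$.

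For small $c$ we also have $\sum\alpha_n^2\le\beta$, so Lemma 1 completes the argument. The last statement of the theorem follows from Proposition 1. ∎

### A.6. Proof of Proposition 1

Let $\omega$ be the vector of polynomial coefficients. Let $j(x,\omega)$ list, for every state $s$, the values and the first two derivatives of the perturbed $u^i(\cdot,s)$ and $P_{s\cdot}$ at $x(s)$. For fixed $x$, the map $\omega\mapsto j(x,\omega)$ is an affine isomorphism onto the space of such lists. Thus $\omega$ is a smooth function of $(x,j)$.

Let $\mathcal J$ be the set of lists with positive transition probabilities. The values of $u$ and $P$ determine $V$. So we may use the derivatives of $q^i$, in place of those of $u^i$, as free coordinates on $\mathcal J$.

**Equilibria.** Let $\mathcal J_0\subset\mathcal J$ be defined by $\partial_iq^i(s)=0$ and $\partial_{ii}q^i(s)<0$ for all $i$ and $s$. It is connected and has codimension $Nk$. So $\operatorname{int}E\times\mathcal J_0$ has the same dimension as the coefficient space, and null subsets of it give null sets of $\omega$.

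The critical values of $\pi$ are null by Sard's theorem. The determinant $\det M$ and the determinants in Definition 3 are analytic on $\mathcal J_0$. It remains to show that none of them vanishes identically.

Write $M=I-B$. By (1), for $j\ne i$,

$$B_{ij}=\operatorname{diag}(b_{ij})+\Xi_i\operatorname{diag}(g_{ij}).$$

The vectors $b_{ij}$ and $g_{ij}$ are free, and $\Xi_i=\delta H_i^{-1}(\partial_iP)(I-\delta P)^{-1}$ is an arbitrary matrix with zero row sums. Every matrix is the sum of a diagonal matrix and one with zero row sums. So for each $i$ we can make one block $B_{ij}$ arbitrary, and the other off-diagonal blocks in that block row arbitrary diagonal matrices.

The following choices are therefore available. Entries not listed are zero.

- For $\det M$, take $B=0$.
- For a single $p=(i,s)$, take $B_{(i,k),(1,k)}=B_{(1,k),p}=1$. Then $m_p[p\leftarrow(i,k)]=-1$.
- For a paired $p=(i,1)$, take $B_{p^+,p}=B_{(i,k),p^+}=B_{(i,2),(1,2)}=B_{(1,2),p}=1$. The matrix in Definition 3 is $\left(\begin{smallmatrix}0&-1\\-1&-1\end{smallmatrix}\right)$, which is nonsingular.

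**Non-integrability.** Fix $W$ with rational entries. Whether $x$ is good depends only on $j(x,\omega)$, and the bad lists form a semialgebraic subset of $\mathcal J$. We claim that it has codimension at least two.

The numbers $F^i(s)$ are coordinates on $\mathcal J$. The lists where two of them vanish have codimension two, so assume that at most one vanishes. Fix a player $j\ge2$. We first show that the linear map

$$a\in\mathbb R^k\ \longmapsto\ \Big(\sum_sa_sX_sY_s\ \text{ on }\{X\perp f^1\}\times\{Y\perp f^j\}\Big) \tag{7}$$

is injective. By symmetry, suppose $f^j$ has no zero entry. If the form vanishes, then $(a_sX_s)_s$ is a multiple of $f^j$ for every $X\perp f^1$. Since $k\ge3$ and $f^1$ has at most one zero entry, for each $s$ there is such an $X$ with $X_s\neq0$ and with some zero coordinate. For this $X$ the multiple is zero, so $a_s=0$.

Now vary only the $2k$ coordinates $\partial_{1j}q^1(s)$ and $\partial_{1j}q^j(s)$. By (1) and the injectivity of (7), the first form in (4) is an injective affine function of the first $k$ of them. The second form is an injective affine function of the other $k$.

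The two forms are dependent only if the first is zero or the second is a multiple of the first. These cases have dimension at most $k$ and $k+1$, respectively. Their codimension is at least $k-1\ge2$, which proves the claim.

The bad lists are thus a finite union of submanifolds of codimension at least two. The map $(x,\omega)\mapsto j(x,\omega)$ is a submersion. By parametric transversality, for almost every $\omega$ the preimages of these submanifolds in $\operatorname{int}E$ are submanifolds of codimension at least two. Taking all rational $W$ gives Definition 4. ∎
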